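# Joint inference on individual effects under model-X with many weak treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization tests can bound the fraction of individuals who benefit from a treatment. However, if $p$ treatments share a fixed amount of signal equally, no test of a single treatment can certify a fraction above $O(p^{-1/2})$, however large the sample. We show that a joint analysis can certify a constant fraction for most treatments, and we find the best constant. First, we characterize the distributions of individual effects that are jointly compatible with a Gaussian linear model with many weak effects. Then, we develop a filter that controls the false discovery rate for hypotheses about their quantiles, in finite samples and with no model for the outcome. In balanced factorial experiments, it attains the optimal discovery threshold under every monotone link, although none of its hypotheses can be tested alone. Finally, for arbitrary outcomes, we obtain asymptotically sharp confidence bounds for the share of variables that affect each individual.

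## 1 Introduction

### 1.1 Background and motivation

A conditional association may involve everyone in a population or only a latent minority. Sesia and Sun [1] study this distinction within the model-X framework [2], in which the distribution of the treatments is known. Their selective knockoff filter locates associations in subgroups defined by measured covariates. Their quantile conditional randomization test (QCRT), which builds on [3], also accounts for unmeasured heterogeneity by bounding quantiles of individual effects. It examines one treatment at a time and regards the others as covariates, a reduction that [1] takes to be without loss of generality.

For one binary treatment, the limits of this approach are known. The data determine the distribution of individual effects only up to the Makarov bounds [4, 5], and Du and Li [6] have recently attained these bounds with finite-sample valid tests, also after covariate adjustment. Unfortunately, the bounds are nearly vacuous when effects are many and weak, as in genetic studies. If 10,000 equally important variants explain 80% of the variance of a Gaussian trait, the sharp conclusion about any one of them is that it affects at least 1.6% of individuals.

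This paper shows that the reduction to one treatment is what makes the conclusion so weak. Each Makarov bound is attained by a population that spends all the unexplained variation on one treatment, and no population can do that for all treatments at once. In the same example, one can certify that 90% of the variants each affect over 28% of individuals, and that almost every individual is affected by about 80% of the variants or more. Both constants are sharp.

### 1.2 Preview of the contributions and related work

Theorem 1 shows that the distributions of individual effects of many weak treatments are constrained by their means, by a shared variance budget, and asymptotically by nothing else. Theorem 2 turns this budget into finite-sample false discovery rate (FDR) control, allowing dependent treatments through knockoffs. Theorem 3, the main result, gives the exact number of discoveries that can be made reliably, for continuous, ordinal and binary outcomes. Theorem 4 treats conditional independence at the level of single individuals, under general multi-index models. Extending the QCRT beyond continuous outcomes and binary treatments was left open in [1].

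Earlier methods for distributions of individual effects concern one treatment contrast [1, 3, 6–8], so they are subject to the barrier in Proposition 1. Moment identification for random coefficients with discrete regressors is studied in [9]. Joint partial identification has also been found to tighten sensitivity bounds for confounding [10].

Several of our ingredients are classical. The necessity of the budget is Bessel's inequality. It is closely related to the fact that a random subset containing each independent variable with probability at most $t$ explains at most a fraction $t$ of any variance [11, Theorem 1.2]; see also [12, 13]. We also use Skorokhod's embedding [14], the $2/\pi$ bound for Boolean functions with small coefficients [15], Blackwell's comparison of experiments [16], and the idea of bounding the number of true nulls in a set without locating them [17]. The new elements are the converse to the budget, the resulting inferences on individual effects, and their optimality. All proofs are in Appendix A1.

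### 1.3 Basic notation and setup

Individual $i\in[n]$ has fixed covariates $Z^i$ and a fixed, unknown, real-valued response function $y_i$, which absorbs all unmeasured variables and noise. We observe treatments $X^i\in\mathbb R^p$ and the outcome $Y^i=y_i(X^i)$. The $X^i$ are independent, with known distributions that may depend on $Z^i$. The design is *balanced* if each $X^i$ is uniform on $\{\pm1\}^p$.

Fix $q\in(0,1)$ and let $\omega=q/(1-q)$. For $j\in[p]$, we test
$$\mathcal H_j:\quad y_i\text{ is non-increasing in }x_j\text{ for at least }qn\text{ individuals }i.\tag{1}$$
A rejection asserts that treatment $j$ can raise the outcome for more than a fraction $1-q$ of the individuals. If $y_i(x)=a^i+\tau^i\cdot x$, as in the simulations of [1], then (1) is the QCRT hypothesis that the $q$-quantile of $\tau^1_j,\dots,\tau^n_j$ is at most zero. Other thresholds $c_j$ are tested by analyzing $Y-c\cdot X$, and left tails by reversing the sign of $X_j$.

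We write $|\cdot|$ for the Euclidean norm, $\odot$ for element-wise multiplication, and $\Phi,\phi$ for the standard normal distribution function and density.

## 2 Identification of individual effects

### 2.1 A review of testing one treatment at a time

The validity of our methods requires no model. To study their power, we use the balanced design and independent observations from
$$Y=h(\beta\cdot X+\sigma\varepsilon),\qquad \varepsilon\sim N(0,1),\qquad |\beta|^2=R^2=1-\sigma^2.\tag{2}$$
Here $\sigma\in(0,1)$, the noise is independent of $X$, and the link $h$ is non-decreasing and non-constant. This includes linear, censored, ordinal and probit regression. In genetics, $R^2$ is the heritability on the liability scale. In asymptotic statements $\sigma$, $h$ and $q$ are fixed, and the effects are *weak* if $\max_j|\beta_j|\to0$.

Model (2) describes only the law of the data, which many populations of response functions can produce. The next result is a form of the Makarov barrier.

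**Proposition 1.** *Let $q_j^*=2\Phi(-|\beta_j|/\sigma)$ and $q<q_j^*$. Under (2), every level-$\alpha$ test of $\mathcal H_j$ rejects with probability at most $\alpha+\exp\{-2n(q_j^*-q)^2\}$.*

With weak effects $\min_jq^*_j\to1$. Thus, for every fixed $q$, no $\mathcal H_j$ has a test with non-trivial asymptotic power.

### 2.2 A variance budget shared by all treatments

Call a random function $y$ on $\{\pm1\}^p$ *compatible* with $(\beta,\sigma)$ if $y(x)\sim N(\beta\cdot x,\sigma^2)$ for every $x$. If the response functions are independent copies of $h\circ y$, the data then follow (2) exactly. The main effects of $y$ are $\tau_j=2^{-p}\sum_xy(x)x_j$.

**Theorem 1.** *Fix any $\beta\in\mathbb R^p$ and $\sigma>0$.*

*(i) Every compatible $y$ satisfies $\mathbb E\tau_j=\beta_j$ and $\sum_j\operatorname{Var}(\tau_j)\le\sigma^2$.*

*(ii) Let $F_1,\dots,F_p$ be any distributions with means $\beta_j$, variances summing to $v<\sigma^2$, and fourth central moments $m_j$. There is a compatible affine function $y(x)=a+\tau\cdot x$ such that*
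$$d_{\rm TV}\big(\mathrm{Law}(\tau),\,F_1\otimes\cdots\otimes F_p\big)\le\frac{4\sum_jm_j}{(\sigma^2-v)^2}.$$

We will apply part (ii) to the two-point laws
$$F_j=q\,\delta_0+(1-q)\,\delta_{\beta_j/(1-q)}.\tag{3}$$
These have variance $\omega\beta_j^2$ and $m_j=O_q(\beta_j^4)$, so the error vanishes for weak effects. Making treatment $j$ ineffective for a fraction $q$ of the population therefore costs $\omega\beta_j^2$, out of a total budget $\sigma^2$. One hypothesis costs almost nothing, but a large set of hypotheses may be unaffordable.

## 3 Quantile testing with false discovery rate control

### 3.1 Estimating the budget with knockoffs

**Definition 1** (Probes). A vector $U^i\in\mathbb R^p$ and side information $W^i$, generated from $(X^i,Z^i)$ independently across individuals, are *probes* if $\mathbb E[U^iU^{i\top}]\preceq I$ and $\mathbb E[f(X^i,W^i)U^i_j]\le0$ for every $j$ and every bounded $f$ that is non-increasing in $x_j$.

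**Lemma 1.** *Suppose the treatments have finite variances. If they are mutually independent, their standardized values are probes, with constant $W$. In general, if $\tilde X$ is a model-X knockoff copy of $X$, then $U_j=(X_j-\tilde X_j)/\mathrm{sd}(X_j-\tilde X_j)$, with $0/0=0$, are probes, where $W$ lists the unordered pairs $\{X_j,\tilde X_j\}$.*

The unordered pairs carry the same information as the randomly swapped knockoffs of [1]. Choose scores $S^i=\psi_i(Y^i,W^i)\in[-M,M]$, with $\psi_i$ non-decreasing in the outcome. For example, $S^i$ may be a clipped residual from any machine learning model that predicts $Y^i$ from $(Z^i,W^i)$ and was fitted on independent data. Given $\delta\in(0,1)$, compute
$$\hat\rho=\frac1n\sum_iS^iU^i,\qquad r=M\sqrt{\frac{2p}{\delta n}},\qquad \hat s=\frac1n\sum_i(S^i)^2+M^2\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{4}$$

### 3.2 A sharper budget for general links

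For a rare binary outcome, the variance on the observed scale gives too large a budget. In the balanced design, we correct this by reweighting toward treatments under which the outcome is common.

Fix a cutoff $y_0$ and a vector $\nu\in[-1/2,1/2]^p$. Let $S^i=1$ if $Y^i>y_0$, and $S^i=-1$ otherwise. With $L(x)=\prod_j(1+\nu_jx_j)$ and $U_j=(X_j-\nu_j)/\sqrt{1-\nu_j^2}$, replace (4) by
$$\hat\rho=\frac1n\sum_iL(X^i)S^iU^i,\qquad r=\sqrt{\frac{p\,e^{|\nu|^2}}{\delta n}},\qquad\hat s=\frac2\pi+\frac{4(\|\hat\rho\|_\infty+r)}{1-q}.\tag{5}$$

We choose $\nu$ from an independent pilot sample. There, let $\Phi(\hat\theta)$ be the frequency of $S=-1$, and let $\hat\beta$ be the average of $SX$ divided by $2\phi(\hat\theta)$. Set $\nu=\hat\theta\hat\beta/|\hat\beta|^2$, clipped to $[-1/2,1/2]^p$, or $\nu=0$ if this is undefined.

### 3.3 A budget filter

For weights $w\in[0,\infty)^p$, a capacity $C>0$, and $k\in[p]$, define
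$$F(k;w,C)=\frac1k\min_{\lambda\ge0}\Big\{\lambda C+\Big(k-\sum_j\min(1,\lambda w_j)\Big)_+\Big\}.\tag{6}$$
This is the smallest expected proportion of errors that one can guarantee among $k$ discoveries, when an adversary chooses true nulls of expected total weight at most $C$ (Lemma A1).

**Algorithm 1: Budget filter at level $\alpha$, with $0<\delta<\alpha$**

1. Compute $(\hat\rho,r,\hat s)$ from (4) or (5).
2. Set $\hat w_j=(\hat\rho_j)_+^2$, $\ \hat B=\big(\hat s-(|\hat\rho|-r)_+^2\big)_+$, and $\hat C=\big(\sqrt{\hat B/\omega}+r\big)^2$.
3. Find the largest $k$ with $F(k;\hat w,\hat C)\le\alpha-\delta$. If there is none, reject nothing.
4. With the minimizing $\lambda$, start from $a_j=\min(1,\lambda\hat w_j)$. Either only decrease or only increase these numbers, within $[0,1]$, until they sum to $k$.
5. Reject a random set $\mathcal R$ of exactly $k$ hypotheses with inclusion probabilities $a_j$, drawn by systematic sampling [18].

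**Theorem 2.** *Fix any response functions, and let $J_0=\{j:\mathcal H_j\text{ is true}\}$. Use (4) with any probes, or (5) with the balanced design. Then*
$$\mathbb P\Big[\sum_{j\in J_0}\hat w_j\le\hat C\Big]\ge1-\delta,\qquad \mathrm{FDR}=\mathbb E\left[\frac{|\mathcal R\cap J_0|}{|\mathcal R|\vee1}\right]\le\alpha.$$

The first inequality also gives simultaneous bounds that do not use the sampling in step 5. The number of true nulls in any set, even one chosen after seeing the data, is at most the number of its smallest weights that fit within $\hat C$.

### 3.4 The optimal number of discoveries

Under (2), write
$$F^*(k)=F(k;w,\sigma^2/\omega),\qquad w_j=(\beta_j)_+^2.$$
This function is non-decreasing in $k$.

**Theorem 3.** *Assume (2) with weak effects, and fix $\alpha\in(0,1)$.*

*(i) Suppose $n/p\to\infty$ and $\delta\to0$ sufficiently slowly. Apply Algorithm 1 with (5), using a pilot sample of size $n'$ with $n'/p\to\infty$ and a fixed $y_0$ with $0<\mathbb P[Y>y_0]<1$. For any sequence $k_n$ with $\limsup F^*(k_n)<\alpha$,*
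$$\mathbb P[|\mathcal R|\ge k_n]\to1.$$
*If $h$ is the identity, the same holds without a pilot sample, using (4) with $U=X$ and outcomes clipped at a sufficiently slowly diverging $M$.*

*(ii) Suppose only that $n/\log p\to\infty$. Consider any procedure, possibly randomized and told $(\beta,\sigma,h)$, that controls the FDR at level $\alpha$ whenever all response functions have the form $h(a^i+\tau^i\cdot x)$. Under (2), its rejection set satisfies*
$$\max_{k\in[p]}\ F^*(k)\,\mathbb P[|\mathcal R|\ge k]\le\alpha+o(1).$$

Thus $k$ discoveries can be made with probability tending to one if $F^*(k)$ stays below $\alpha$, and no valid method can do so if it stays above. Assuming additive individual effects does not move this threshold, and neither does collecting more data. Since $F^*(1)=\min\{1,\sigma^2/(\omega\sum_jw_j)\}$, reliable discovery begins at
$$\frac{q}{1-q}\cdot\frac{\sum_j(\beta_j)_+^2}{\sigma^2}=\frac1\alpha.\tag{7}$$
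If all $\beta_j$ are equal and positive, then $F^*$ is constant, and beyond (7) the filter rejects all $p$ hypotheses. Table 1 compares this threshold with Proposition 1.

**Table 1.** Largest certifiable fraction $1-q$ of individuals who benefit, with equal positive effects. The entries are limits computed from Proposition 1 and (7).

| $R^2$ | One at a time, $p=10^4$ | One at a time, $p=10^6$ | Jointly, FDR 10%, $p\to\infty$ |
|---|---|---|---|
| 0.50 | 0.8% | 0.08% | 9.1% |
| 0.80 | 1.6% | 0.16% | 28.6% |
| 0.95 | 3.5% | 0.35% | 65.5% |

### 3.5 Predictions for specific individuals

The budget also validates individual predictions, with no condition on $p$. In the setting of Section 3.1, let $\tau^i=\mathbb E[S^iU^i]$. For a bounded outcome in the balanced design, with $S=Y$ and $U=X$, this is the vector of main effects of individual $i$. Let $v^i\in\mathbb R^p$ be predictions of $\tau^i$ based on covariates and independent data, scaled so that $n^{-1}\sum_i|v^i|^2=1$.

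**Proposition 2.** *With probability at least $1-\delta$,*
$$\frac1n\sum_{i,j}(v^i_j)^2\,\mathbb 1[v^i_j\tau^i_j>0]\ \ge\ \frac1{\hat s}\Big(\frac1n\sum_iS^i\,v^i\cdot U^i-M\sqrt{\frac2{\delta n}}\Big)_+^2.$$

In words, a held-out squared correlation bounds from below the weighted share of individual effects whose signs were predicted correctly.

## 4 Individualized conditional independence with arbitrary outcomes

### 4.1 A confidence bound for the share of relevant variables

Keep the balanced design, and encode the outcome injectively in $[0,1]$. Let $\mathcal A_i$ be the set of variables on which $y_i$ depends. The statement $j\notin\mathcal A_i$ is the individualized conditional hypothesis of [1] for a subgroup consisting of one person.

Fix disjoint blocks $I_1,\dots,I_d\subseteq[p]$ and weights $b_j$ whose squares sum to one in each block. Let $\Delta=\max_j|b_j|$, and define
$$T_\ell=\sum_{j\in I_\ell}b_jX_j,\qquad\kappa^i_\ell=\sum_{j\in I_\ell\cap\mathcal A_i}b_j^2.$$
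Thus $\kappa^i_\ell$ is the weighted share of block $\ell$ that matters to individual $i$. We seek a lower bound for $\bar g=n^{-1}\sum_ig(\kappa^i)$, where $g:[0,1]^d\to\mathbb R$ is continuous and coordinate-wise non-decreasing.

**Definition 2.** For a distribution $\mu$ on $[0,1]^d$, let $\mathcal P(\mu)$ be the set of laws of pairs $(T,Y)\in\mathbb R^d\times[0,1]$ that can be represented with
$$T=\sqrt\kappa\odot G+\sqrt{1-\kappa}\odot G',$$
where $\kappa\sim\mu$, both $G$ and $G'$ are $N(0,I_d)$, $G$ is independent of $\kappa$, and $G'$ is independent of $(\kappa,G,Y)$.

Let $D(P,P')$ be the $L^2$ distance between the characteristic functions of $P$ and $P'$, under the standard Gaussian measure on $\mathbb R^{d+1}$. With $\hat P_n$ the empirical law of $(T^i,Y^i)$ and $\inf\emptyset=\infty$, define
$$\hat g=\inf\Big\{\int g\,d\mu:\ D(\hat P_n,P)\le2d\Delta+(\alpha n)^{-1/2}\text{ for some }P\in\mathcal P(\mu)\Big\}.$$

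**Theorem 4.** *(i) For any response functions, $\mathbb P[\hat g\le\bar g]\ge1-\alpha$.*

*Suppose next that the observations are independent with $Y\mid X\sim K(\cdot\mid T)$, for a fixed kernel $K$ that is continuous in total variation, and that $n\to\infty$ and $\Delta\to0$. Let $P_0$ be the law of $(T,Y)$ under $K$ when $T\sim N(0,I_d)$, and set*
$$g^*=\min\Big\{\int g\,d\mu:\ P_0\in\mathcal P(\mu)\Big\}.$$
*Then, for every $\eta>0$:*

*(ii) $\mathbb P[\hat g\ge g^*-\eta]\to1$.*

*(iii) Every bound $\hat g'$ with property (i) satisfies $\mathbb P[\hat g'>g^*+\eta]\le\alpha+o(1)$.*

### 4.2 Liability models

The variational problem above has an explicit solution under monotone links.

**Corollary 1.** *Let $K$ be given by $Y=h(\sum_\ell R_\ell T_\ell+\sigma\varepsilon)$, with $h,\varepsilon$ as in (2), $\sigma>0$, and $\sum_\ell R_\ell^2+\sigma^2=1$. With the convention $0/0=0$,*
$$P_0\in\mathcal P(\mu)\quad\Longleftrightarrow\quad\sum_\ell\frac{R_\ell^2}{\kappa_\ell}\le1\quad\text{for $\mu$-almost every }\kappa.$$

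Take $d=1$ and let $g$ rise from zero to one just below $R^2$. Theorem 4 then certifies that almost every individual depends on variables carrying a share of nearly $R^2$ of the signal or more, and no larger share can be certified. For a binary disease, the relevant $R^2$ is that of the unobserved liability, whatever the prevalence.

## 5 Discussion

With many weak treatments, bounds on individual effects that are sharp separately are far from sharp jointly. Error rates that average over discoveries allow this gap to be exploited, and (6) describes exactly by how much.

Three limitations remain. First, the guarantees concern collections of findings, and Proposition 1 shows that they cannot be transferred to a named treatment. Second, if treatments interact within individuals, rejecting (1) establishes an effect at some configuration of the other treatments, which need not be the realized one. Third, although Theorem 2 covers dependent and continuous treatments, we have proved optimality only for the balanced design. The concentration constants were chosen for simplicity, and their performance at moderate sample sizes has not been studied here.

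## A1 Mathematical proofs

We use two published results.

* **Skorokhod's embedding** [14, Theorem 37.6]. If $\xi$ is centered with finite variance, a standard Brownian motion $B$ has a stopping time $t$ with $B(t)\overset d=\xi$, $\mathbb Et=\mathbb E\xi^2$, and $\mathbb Et^2\le4\mathbb E\xi^4$.
* **The mean central limit theorem** [19]. If the $\xi_j$ are independent and centered with total variance $s^2>0$, the Wasserstein distance satisfies
$$W_1\Big(\sum_j\xi_j,\ N(0,s^2)\Big)\le s^{-2}\sum_j\mathbb E|\xi_j|^3.\tag{A1}$$

### A1.1 Identification of individual effects

*Proof of Proposition 1.* Let $(N_{+1},N_{-1})$ be a maximal coupling of $N(\beta_j,\sigma^2)$ and $N(-\beta_j,\sigma^2)$. The two variables agree with probability $q_j^*$. Draw the response functions as independent copies of $x\mapsto h(\beta_{-j}\cdot x_{-j}+N_{x_j})$. The data follow (2), and by Hoeffding's inequality $\mathcal H_j$ is false with probability at most $\exp\{-2n(q_j^*-q)^2\}$. Conditional on response functions for which it is true, the test rejects with probability at most $\alpha$. ∎

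*Proof of Theorem 1.* The identity $\mathbb E\tau=\beta$ follows by linearity. Bessel's inequality gives $|\tau-\beta|^2\le2^{-p}\sum_x(y(x)-\beta\cdot x)^2$, and taking expectations proves (i).

For (ii), apply Skorokhod's embedding $p$ times in succession to one Brownian motion. By the strong Markov property, this gives stopping times $0=t_0\le\dots\le t_p$ such that the pairs $(t_j-t_{j-1},\,B(t_j)-B(t_{j-1}))$ are independent, with
$$\beta_j+B(t_j)-B(t_{j-1})\sim F_j,\qquad\mathbb Et_p=v,\qquad\operatorname{Var}(t_p)\le4\sum_jm_j.$$
Let $t_j'=\min(t_j,\sigma^2)$, and define
$$\tau_j=\beta_j+B(t'_j)-B(t'_{j-1}),\qquad a=B(\sigma^2)-B(t_p').$$
For $x\in\{\pm1\}^p$, let $H_x(t)=x_j$ on $(t'_{j-1},t'_j]$, and $H_x(t)=1$ for $t>t_p'$. Then
$$a+\tau\cdot x=\beta\cdot x+\int_0^{\sigma^2}H_x\,dB.$$
The process $H_x$ is predictable and $|H_x|=1$, so its integral is a Brownian motion by Lévy's characterization. Hence $a+\tau\cdot x\sim N(\beta\cdot x,\sigma^2)$ for every $x$. On the event $t_p\le\sigma^2$, the vector $\tau$ coincides with one whose law is $F_1\otimes\cdots\otimes F_p$. Chebyshev's inequality bounds the probability of the complement as claimed. ∎

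### A1.2 Quantile testing with false discovery rate control

*Proof of Lemma 1.* For independent treatments, condition on $X_{-j}$ and note that a non-increasing function of $X_j$ has non-positive covariance with $X_j$.

For knockoffs, swapping $X_j$ with $\tilde X_j$ preserves the joint law, changes the sign of $U_j$, and fixes $W$ and $U_{-j}$. Therefore $\mathbb E[U_jU_k]=0$ for $k\ne j$. If $X'$ denotes $X$ with $X_j$ replaced by $\tilde X_j$, the same swap gives
$$2\,\mathbb E[f(X,W)U_j]=\mathbb E\big[(f(X,W)-f(X',W))U_j\big]\le0.\qquad∎$$

**Lemma A1.** *Let $A_k=\{a\in[0,1]^p:\sum_ja_j=k\}$ and $\Gamma(w,C)=\{\gamma\in[0,1]^p:\gamma\cdot w\le C\}$. Then*
$$kF(k;w,C)=\min_{a\in A_k}\max_{\gamma\in\Gamma(w,C)}a\cdot\gamma=\max_{\gamma\in\Gamma(w,C)}\min_{a\in A_k}a\cdot\gamma.$$
*Step 4 of Algorithm 1 produces a minimizer $a$, and $F$ is non-decreasing in $k$.*

*Proof.* By linear programming duality,
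$$\max_{\gamma\in\Gamma(w,C)}a\cdot\gamma=\min_{\lambda\ge0}\Big\{\lambda C+\sum_j(a_j-u_j)_+\Big\},\qquad u_j=\min(1,\lambda w_j).$$
The sum is at least $(k-\sum_ju_j)_+$, with equality if $a\le u$ or $a\ge u$ coordinate-wise. Some $a\in A_k$ has one of these two properties. This proves the first identity and the claim about step 4. The second identity is the minimax theorem. Monotonicity follows by scaling $a$ down. ∎

*Proof of Theorem 2.* Condition on any pilot data. Let $\rho=\mathbb E\hat\rho$ and $J=\{j\in J_0:\rho_j>0\}$. We first show that, with probability at least $1-\delta$,
$$|\hat\rho-\rho|\le r\qquad\text{and}\qquad A:=|\rho|^2+\omega\sum_{j\in J}\rho_j^2\le\hat s.\tag{A2}$$

*Part I: the statistics in (4).* Let $\tau^i=\mathbb E[S^iU^i]$ and $s=n^{-1}\sum_i\mathbb E(S^i)^2$. Since $|\tau^i|^2=\mathbb E[S^i\,\tau^i\cdot U^i]$, the Cauchy–Schwarz inequality and Definition 1 give
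$$|\tau^i|^2\le\mathbb E(S^i)^2.\tag{A3}$$
The numbers $\tau^1_j,\dots,\tau^n_j$ have mean $\rho_j$. Denoting their variance by $V_j$, we obtain $|\rho|^2+\sum_jV_j\le s$.

If $y_i$ is non-increasing in $x_j$, so is $\psi_i(y_i(x),W)$, and hence $\tau_j^i\le0$. For $j\in J$, Cantelli's inequality thus gives $q\le V_j/(V_j+\rho_j^2)$, that is, $V_j\ge\omega\rho_j^2$. Therefore $A\le s$.

By Hoeffding's inequality, $\mathbb P[s>\hat s]\le\delta/2$. By independence, $\mathbb E|\hat\rho-\rho|^2\le M^2p/n$, so $\mathbb P[|\hat\rho-\rho|>r]\le\delta/2$. This proves (A2).

*Part II: the statistics in (5).* Direct calculation gives
$$\mathbb E[L^2U_j^2]=(1-\nu_j^2)\prod_{k\ne j}(1+\nu_k^2)\le e^{|\nu|^2},$$
so $\mathbb P[|\hat\rho-\rho|>r]\le\delta$. Let $Q$ be the product law with means $\nu$, whose density is $L$. Under $Q$, the $U_j$ are independent and standardized, with $\mathbb E_Q|U_j|^3=(1+\nu_j^2)/\sqrt{1-\nu_j^2}\le2$. Moreover, $\rho$ is the average of the vectors $\tau^i=\mathbb E_Q[S^iU^i]$.

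Set $v_j=\rho_j/(1-q)$ for $j\in J$, and $v_j=\rho_j$ otherwise, so that $v\cdot\rho=A$. Obtain $v^i$ from $v$ by setting to zero those coordinates $j\in J$ in which $y_i$ is non-increasing. For these coordinates $v_j\tau_j^i\le0$. Hence, by $|S^i|=1$ and (A1),
$$v\cdot\tau^i\le v^i\cdot\tau^i\le\mathbb E_Q|v^i\cdot U|\le\sqrt{2/\pi}\,|v^i|+2\|v\|_\infty.$$
Each $j\in J$ is retained by at most $(1-q)n$ individuals, so $n^{-1}\sum_i|v^i|^2\le A$. Averaging over $i$ gives
$$A\le\sqrt{2A/\pi}+2\|v\|_\infty\le A/2+1/\pi+2\|v\|_\infty.$$
Thus $A\le2/\pi+4\|\rho\|_\infty/(1-q)$, which is at most $\hat s$ when $|\hat\rho-\rho|\le r$. This proves (A2).

*Conclusion.* On the event (A2), we have $\sum_{j\in J_0}(\rho_j)_+^2\le\hat B/\omega$. The triangle inequality then gives $\sum_{j\in J_0}\hat w_j\le\hat C$, so the indicator of $J_0$ belongs to $\Gamma(\hat w,\hat C)$. By Lemma A1, the expectation of $|\mathcal R\cap J_0|$ over step 5 is at most $kF(k;\hat w,\hat C)\le k(\alpha-\delta)$. The complement of (A2) contributes at most $\delta$ to the FDR. ∎

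*Proof of Theorem 3(i).* Expectations in this proof are under (2). It suffices to find a constant $c>0$ such that, in probability,
$$r\to0,\qquad|\hat\rho-c\beta|\to0,\qquad\hat s\to c^2.\tag{A4}$$
Indeed, let $C=\sigma^2/\omega$. Then (A4) implies $\hat C\to c^2C$. Every $\gamma\in\Gamma(\hat w,\hat C)$ satisfies
$$\gamma\cdot w\le C':=c^{-2}\big(\sqrt{\hat C}+|\hat\rho-c\beta|\big)^2,$$
and $C'\to C$. Thus $\min(1,C/C')\gamma\in\Gamma(w,C)$. Lemma A1 gives $F(k;\hat w,\hat C)\le\max(1,C'/C)F^*(k)$ for all $k$, so $k_n$ passes step 3 with probability tending to one.

For (4) with the identity link, Bessel's inequality gives $|\mathbb E[SX]-\beta|^2\le\mathbb E(S-Y)^2$. This vanishes as $M\to\infty$, because $\mathbb EY^4\le3$. Likewise $\mathbb ES^2\to1$. The sampling errors and the margins in (4) vanish if $M$ and $1/\delta$ diverge slowly enough. Hence (A4) holds with $c=1$.

For (5), there is a finite $\theta$ such that $S=\operatorname{sign}(\beta\cdot X+\sigma\varepsilon-\theta)$ almost surely. Consider deterministic $\nu$ with $|\nu|$ bounded, $\|\nu\|_\infty\to0$, and $\beta\cdot\nu\to u$. Writing $N_j=\beta_{-j}\cdot X_{-j}-\theta$,
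$$\begin{aligned}\mathbb E_Q[SU_j]&=\sqrt{1-\nu_j^2}\ \mathbb E_Q\Big[\Phi\Big(\frac{N_j+\beta_j}\sigma\Big)-\Phi\Big(\frac{N_j-\beta_j}\sigma\Big)\Big]\\&=2\beta_j\Big\{\mathbb E_Q\Big[\frac1\sigma\phi\Big(\frac{\beta\cdot X-\theta}\sigma\Big)\Big]+o(1)\Big\}\end{aligned}$$
uniformly in $j$, since $\phi$ is bounded and Lipschitz. Under $Q$, $\beta\cdot X$ converges in law to $N(u,R^2)$, so the last expectation tends to $\phi(\theta-u)$. Therefore
$$\big|\mathbb E_Q[SU]-2\phi(\theta-u)\beta\big|\to0.\tag{A5}$$

In the pilot sample $\hat\theta\to\theta$, and (A5) with $\nu=0$ gives $|\hat\beta-\beta|\to0$, because $p/n'\to0$. The selected $\nu$ therefore meets the conditions above in probability, with $u=\theta$. Conditioning on the pilot sample, (A5) and the variance bound in Part II above give $|\hat\rho-\sqrt{2/\pi}\,\beta|\to0$. In particular $\|\hat\rho\|_\infty\to0$. If $\delta n/p\to\infty$, then also $r\to0$ and $\hat s\to2/\pi$. Hence (A4) holds with $c=\sqrt{2/\pi}$. ∎

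*Proof of Theorem 3(ii).* Fix $\eta\in(0,1/2)$, and let $C=\sigma^2/\omega$. Choose $q'\in(q,1)$ such that $\omega'=q'/(1-q')$ satisfies $(1-\eta)\omega'<\omega$. All error terms below are uniform in $k$.

Let $\gamma$ attain the last maximum in Lemma A1. If $|\mathcal R|\ge k$, then $k\mathbb 1_{\mathcal R}/|\mathcal R|\in A_k$, so
$$\frac1{|\mathcal R|}\sum_{j\in\mathcal R}\gamma_j\ge F^*(k).\tag{A6}$$
Draw a set $J$ by including each $j$ independently with probability $(1-2\eta)\gamma_j$. Its weight $\sum_{j\in J}w_j$ has mean at most $(1-2\eta)C$ and variance at most $C\max_jw_j\to0$. Thus the weight is at most $(1-\eta)C$ with probability $1-o(1)$.

For such a $J$, apply Theorem 1(ii) as follows. Use the laws (3), with $q'$ in place of $q$, for those $j\in J$ with $\beta_j>0$. Use $F_j=\delta_{\beta_j}$ for all other $j$. The total variance is at most $(1-\eta)(\omega'/\omega)\sigma^2$, which is bounded away from $\sigma^2$, and $\sum_jm_j\to0$. We obtain a compatible affine $y$ with $\mathbb P[\tau_j\le0]\ge q'-o(1)$ for all $j\in J$. For any other $J$, take $y(x)=\beta\cdot x+\sigma\varepsilon$.

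Given $J$, draw the response functions as independent copies of $h\circ y$. By Hoeffding's inequality, a union bound, and $n/\log p\to\infty$, we have $J\subseteq J_0$ with probability $1-o(1)$. The data follow (2) exactly for every $J$, so $J$ is independent of $\mathcal R$. Averaging the FDR guarantee over the response functions and using (A6),
$$\alpha+o(1)\ge\mathbb E\left[\frac{|\mathcal R\cap J|}{|\mathcal R|\vee1}\right]=(1-2\eta)\,\mathbb E\left[\frac{\sum_{j\in\mathcal R}\gamma_j}{|\mathcal R|\vee1}\right]\ge(1-2\eta)F^*(k)\,\mathbb P[|\mathcal R|\ge k].$$
The result follows because $\eta$ is arbitrary. ∎

*Proof of Proposition 2.* Let $\Pi$ denote the left-hand side. The statistic $n^{-1}\sum_iS^i\,v^i\cdot U^i$ has mean $n^{-1}\sum_{i,j}v_j^i\tau_j^i$. Dropping the non-positive terms and applying the Cauchy–Schwarz inequality with (A3), this mean is at most $\sqrt{\Pi s}$. The variance of the statistic is at most $M^2/n$. Combine Chebyshev's inequality at level $\delta/2$ with $\mathbb P[s>\hat s]\le\delta/2$. ∎

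### A1.3 Individualized conditional independence

*Proof of Theorem 4.* The distance $D$ separates probability laws, and it is continuous under weak convergence by dominated convergence. Minkowski's inequality and $|e^{iu\cdot z}-e^{iu\cdot z'}|\le|u\cdot(z-z')|$ give $D\le W_1$.

*Part (i).* Fix $i$, and split $T_\ell$ into its sums over $I_\ell\cap\mathcal A_i$ and $I_\ell\setminus\mathcal A_i$. By (A1), these can be coupled to $\sqrt{\kappa^i_\ell}\,G_\ell$ and $\sqrt{1-\kappa_\ell^i}\,G_\ell'$, with $G_\ell,G'_\ell$ standard normal and expected errors at most $\Delta$ each. Use separate auxiliary randomness for the $2d$ couplings. The $2d$ normal variables are then independent. Since $Y^i$ is a function of the variables in $\mathcal A_i$, the vector $G'$ is independent of $(G,Y^i)$.

Thus the law of $(T^i,Y^i)$ is within $W_1$ distance $2d\Delta$ of an element of $\mathcal P(\delta_{\kappa^i})$. Averaging over $i$, the law $\bar P=\mathbb E\hat P_n$ is within $2d\Delta$ of an element of $\mathcal P(\mu_n)$, where $\mu_n$ is the empirical law of the $\kappa^i$. By independence, $\mathbb ED(\hat P_n,\bar P)^2\le1/n$. By Markov's inequality, $\mu_n$ is therefore feasible in the definition of $\hat g$ with probability at least $1-\alpha$.

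*Part (ii).* We first establish a closure property. Suppose $\mu_k\to\mu$ weakly, $P_k\in\mathcal P(\mu_k)$, and $D(P_k,P_0)\to0$. The representing laws of $(\kappa,G,G',Y)$ are tight, and any weak limit retains the marginals and the independence relations in Definition 2. Since $T$ is a continuous function of $(\kappa,G,G')$, it follows that $P_0\in\mathcal P(\mu)$.

The set of laws on $[0,1]^d$ is compact, and $P_0\in\mathcal P(\delta_{(1,\dots,1)})$. Hence the minimum $g^*$ is attained. For the same reasons, there is $\epsilon>0$ such that $\int g\,d\mu\ge g^*-\eta$ whenever $\mathcal P(\mu)$ contains a law within distance $\epsilon$ of $P_0$.

The central limit theorem and the continuity of $K$ show that the law of $(T,Y)$ tends weakly to $P_0$. Thus $D(\hat P_n,P_0)\to0$ in probability. The radius in the definition of $\hat g$ also vanishes, which proves (ii).

*Part (iii).* Take a minimizer $\mu$ and a representation of $P_0$ as in Definition 2. Let $\Lambda(\cdot\mid\kappa,G)$ be the conditional law of $Y$. In this representation, $T$ is independent of $\kappa$, and $Y$ is independent of $T$ given $(\kappa,G)$. Moreover, $G\mid\kappa,T\sim N(\sqrt\kappa\odot T,\operatorname{diag}(1-\kappa))$. Hence, for Lebesgue-almost every $t$,
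$$K(\cdot\mid t)=\iint\Lambda(\cdot\mid\kappa,u)\,N\big(du;\sqrt\kappa\odot t,\operatorname{diag}(1-\kappa)\big)\,\mu(d\kappa).\tag{A7}$$
The vector $T(x)$ takes finitely many values. We can therefore choose a shift $e\in\mathbb R^d$ such that, for all $x$, identity (A7) holds at $T(x)+e$ and $d_{\rm TV}(K(\cdot\mid T(x)+e),K(\cdot\mid T(x)))\le n^{-2}$.

Fix $\epsilon\in(0,1)$. To generate one individual, draw $\kappa\sim\mu$. Independently for each $\ell$, construct a random affine function $u_\ell$ of the variables in $I_\ell$ with
$$u_\ell(x)\sim N\big(\sqrt{\kappa_\ell}\,(T_\ell(x)+e_\ell),\ 1-\kappa_\ell\big)\quad\text{for every }x.$$
If $\kappa_\ell=1$, this function is deterministic. If $\kappa_\ell=0$, take it constant in $x$. Otherwise, apply Theorem 1(ii) with coefficients $\sqrt{\kappa_\ell}\,b_j$, noise variance $1-\kappa_\ell$, and the laws (3) with mass $q_\ell=(1-\epsilon)(1-\kappa_\ell)$ at zero, and then add the shift. The theorem applies because $\kappa_\ell q_\ell/(1-q_\ell)<1-\kappa_\ell$. Two-point laws are embedded by exit times from intervals, so this construction is measurable in $\kappa$.

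Under the product of the laws (3), the sum of $b_j^2$ over the nonzero slopes has mean $1-q_\ell\le\kappa_\ell+\epsilon$ and variance at most $\Delta^2$. For each fixed $\kappa$, the error in Theorem 1(ii) vanishes as $\Delta\to0$. Thus $u_\ell$ depends on a share at most $\kappa_\ell+2\epsilon$ of its block, with probability tending to one.

Finally, let $y(x)$ be the $\zeta$-quantile of $\Lambda(\cdot\mid\kappa,u(x))$, for an independent uniform $\zeta$. This function depends only on variables used by $u$. By dominated convergence, the upper limit of the expectation of $g$ at its shares is at most $\int g(\min(\kappa+2\epsilon,1))\,d\mu$. This is below $g^*+\eta/2$ if $\epsilon$ is small.

For $n$ independent such individuals, Chebyshev's inequality gives $\bar g\le g^*+\eta$ with probability tending to one. Validity then implies $\mathbb P[\hat g'>g^*+\eta]\le\alpha+o(1)$ for their data. By (A7), those data are within total variation $1/n$ of the assumed model. ∎

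*Proof of Corollary 1.* Suppose the stated inequality holds almost surely. Define
$$N=\sum_\ell\frac{R_\ell}{\sqrt{\kappa_\ell}}G_\ell+\Big(1-\sum_\ell\frac{R_\ell^2}{\kappa_\ell}\Big)^{1/2}\varepsilon,\qquad Y=h(N).$$
Given $\kappa$, the pair $(T,N)$ is centered Gaussian, with $\operatorname{Var}(N)=1$ and $\operatorname{Cov}(N,T_\ell)=R_\ell$. Hence $(T,Y)\sim P_0$.

Conversely, take a representation of $P_0$ in $\mathcal P(\mu)$. Choose $y_0$ such that $\{Y>y_0\}$ corresponds to the liability exceeding a finite threshold $\theta$. Fix $a\in\mathbb R^d$ with $c=\sum_\ell a_\ell R_\ell>0$, and let $\mathbb P_t$ reweight the representation by $\exp(t\,a\cdot T-t^2|a|^2/2)$.

Under $\mathbb P_t$, we have $T\sim N(ta,I_d)$, and the law of $Y$ given $T$ is unchanged. Also, $\kappa\sim\mu$ and $G\mid\kappa\sim N(t\sqrt\kappa\odot a,I_d)$, while the law of $Y$ given $(\kappa,G)$ is unchanged. The Neyman–Pearson lemma, applied conditional on $\kappa$, gives for $t>0$
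$$\Phi(\theta-tc)+\Phi(-\theta-tc)=\mathbb P_t[Y\le y_0]+\mathbb P_{-t}[Y>y_0]\ge\int2\Phi\big(-t|\sqrt\kappa\odot a|\big)\,\mu(d\kappa).$$
Comparing Gaussian tails as $t\to\infty$ shows that $|\sqrt\kappa\odot a|\ge c$ for $\mu$-almost every $\kappa$. By considering rational $a$ and then using continuity, almost every $\kappa$ satisfies
$$\Big(\sum_\ell a_\ell R_\ell\Big)^2\le\sum_\ell a_\ell^2\kappa_\ell\qquad\text{for all }a\in\mathbb R^d.$$
Taking $a_\ell=R_\ell/(\kappa_\ell+\epsilon)$ gives $\sum_\ell R_\ell^2/(\kappa_\ell+\epsilon)\le1$. Letting $\epsilon\downarrow0$ completes the proof. ∎
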